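# Optimal Graph-based Clustering under Pure Differential Privacy on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinot, Morvan, Yger, Gouy-Pailler and Atif recover arbitrarily shaped clusters in an $n$-node graph with private edge weights. Their guarantee needs a separation of order $\mu n\log n/\epsilon$, where $\mu$ is the sensitivity of each weight. We determine the optimal separation in their model for every graph and every number $K$ of clusters. For $\epsilon\le1$ and failure probability $\beta$, it is $\frac{2\mu}{\epsilon}\big(\ln(N_K/\beta)+O(1)\big)$, where $N_K$ counts the partitions of the graph into $K$ connected sets. Sampling these partitions uniformly is intractable. Nevertheless, given the public number $\ln N_K$, we come within a factor $2+o(1)$ of the optimum in expected polynomial time. A second algorithm needs no such input, always runs in polynomial time, and for $K\le n/2$ replaces $\ln N_K$ by $O(\log^2N_K\cdot\log n/K)$. We also give a private weighted tree that is optimal on every graph for serving all $K$ at once.

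## 1 Introduction

A minimum spanning tree (MST) reveals clusters of any shape. If light edges hold each cluster together and only heavy edges run between clusters, deleting the heaviest edges of the tree separates them. When the weights are computed from personal data, such as trips or visits to web pages, the clustering must not betray any individual.

Pinot et al. [1] addressed this problem with the algorithm PTClust, in a model where the topology is public and one person may shift every weight by $\mu$. Their main accuracy result (Theorem 13) shows that a private spanning tree contains each cluster as a subtree. It assumes that the clusters are strongly homogeneous, and it becomes informative when they are separated by about $\mu n\log n/\epsilon$. This requirement is the same for a path and for a clique, and for two clusters and for many. We ask how much separation a given graph really needs.

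**Contributions:** All results are for pure $\epsilon$-differential privacy, and none assumes homogeneity.

1. We find the optimal separation for every graph and every $K$, including its leading constant (Theorem 6(i)).
2. We give two efficient algorithms (Theorem 6(ii) and (iii)). The first loses a factor $2+o(1)$, given $\ln N_K$. The second needs only the graph and $K$. For $K\le n/2$, it succeeds at separation $\mu\,\mathrm{polylog}(n)/\epsilon$ on every graph where any private algorithm does. It rests on our main technical result, a short and efficiently decodable description of connected partitions (Theorem 2).
3. For arbitrary weights, we approximate the best-separated $K$-partition with an error within a logarithmic factor of optimal on every graph (Theorem 7).
4. We release one weighted tree that preserves all well-separated clusters. It improves the $n\log n$ of [1] to $\sum_v\ln(1+\deg v)$, which is optimal on every graph (Theorem 8).

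## 2 Preliminaries

### 2.1 Notations

The graph $G=(V,E)$ is simple and connected, with $n\ge3$ nodes, $m$ edges and weights $w\in\mathbb R^E$. Throughout, $2\le K\le n-1$ and $0<\beta<1/2$.

A *cluster* is a nonempty node set that induces a connected subgraph. A *$K$-partition* is a partition of $V$ into $K$ clusters, and $N_K$ is the number of $K$-partitions. The *cut edges* of a partition $\Pi$ are the edges between different clusters, and they form the set $\mathrm{cut}(\Pi)$. Deleting edges from a fixed spanning tree shows that
$$N_K\ge\binom{n-1}{K-1}.\tag{1}$$
We also put $\Lambda=\sum_v\ln(1+\deg v)$, so that $n\ln 2\le\Lambda\le n\ln(1+2m/n)$.

As in [1], algorithms compute and sample with exact real numbers, and only their output is released.

### 2.2 Differential privacy in graphs

**Definition 2.1** ([1, 2]). Write $w\sim w'$ if $\|w-w'\|_\infty\le\mu$. An algorithm $\mathcal A$ is *$\epsilon$-private* on $G$ if $\mathbb P[\mathcal A(w)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(w')\in S]$ for all $w\sim w'$ and all measurable $S$.

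Sealfon [2] introduced privacy for edge weights. Work on private trees since [1] has concentrated on their total weight. Hladík and Tětek [3] determined the optimal error under pure privacy on every topology, up to a logarithmic factor. Pagh, Retschmeier, Wu and Zhang [4] obtained optimal worst-case bounds under $(\epsilon,\delta)$-privacy by perturbing the input. Imola, Pagh and Retschmeier [5] proved tight lower bounds for $\ell_1$ neighbors.

### 2.3 Differentially-private clustering

PTClust draws a tree by $n-1$ calls to the exponential mechanism, perturbs its weights, and cuts it. As written, its second step uses Laplace noise of scale $2\mu/\epsilon$. Since all $n-1$ released weights can move by $\mu$, that scale must be multiplied by $n-1$ for the Laplace mechanism to apply. Algorithm 3 below replaces both private steps.

We know of no published improvement of the recovery guarantee of [1] under pure privacy. The later work [5, 6] on clustering with private weights concerns Dasgupta's cost.

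The exponential mechanism [7] over all $K$-partitions would give the upper bound of Theorem 6(i). On constant weights, however, it samples a uniform $K$-partition. This is intractable even for planar graphs and $K=2$, unless $\mathrm{RP}=\mathrm{NP}$ [8]. The main difficulty is therefore computational.

We borrow several ideas:

- Releasing an answer when it is stable comes from [9, 10].
- Mixing with a data-independent distribution to obtain pure privacy appears in [11, 12].
- Packing lower bounds and noise with a random radius appear in [13, 14].
- The noise of Algorithm 2 is that of [4], and amounts to Karger's random contraction [15]. Our privacy analysis charges only for the final partition.

## 3 Differentially-private tree-based clustering

We first define separation and count partitions. We then build public distributions that give every partition a large enough probability. The private algorithms and their accuracy come last.

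### 3.1 Theoretical framework

**Definition 3.1** (Gap). For a cluster $C\ne V$, let $\mathrm{SEP}_w(C)$ be the least weight of an edge leaving $C$. Let $\mathrm{DISP}_w(C)$ be the largest weight in an MST of $G[C]$, or $-\infty$ if $|C|=1$. For a $K$-partition $\Pi$, put
$$\mathrm{SEP}_w(\Pi)=\min_{C\in\Pi}\mathrm{SEP}_w(C),\qquad \mathrm{DISP}_w(\Pi)=\max_{C\in\Pi}\mathrm{DISP}_w(C),$$
and $\mathrm{gap}_w(\Pi)=\mathrm{SEP}_w(\Pi)-\mathrm{DISP}_w(\Pi)$.

Let $\Pi_w$ be the single-linkage $K$-partition, formed by the first $n-K$ edges that Kruskal's algorithm accepts. Ties are broken in a fixed order. Clearly $\mathrm{gap}_w(\Pi_w)\ge0$.

**Lemma 1.** *The partition $\Pi_w$ maximizes $\mathrm{SEP}_w$, and no other $K$-partition has a positive gap. If $w\sim w'$ and $\Pi\neq\Pi'$ are $K$-partitions, then*
$$|\mathrm{gap}_w(\Pi)-\mathrm{gap}_{w'}(\Pi)|\le2\mu,\qquad \mathrm{gap}_w(\Pi)+\mathrm{gap}_{w'}(\Pi')\le2\mu.$$

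*Proof.* Distinct $K$-partitions do not refine one another, so $\Pi'$ splits some cluster of $\Pi$. It therefore cuts an edge of the MST of that cluster, and $\mathrm{SEP}_w(\Pi')\le\mathrm{DISP}_w(\Pi)$. The same holds with $\Pi,\Pi'$ exchanged. Taking $\Pi=\Pi_w$ in these two inequalities gives the first sentence.

Both SEP and DISP change by at most $\mu$ between neighbors, which gives the first displayed bound. It also gives $\mathrm{SEP}_{w'}(\Pi')-\mathrm{DISP}_w(\Pi)\le\mu$ and $\mathrm{SEP}_w(\Pi)-\mathrm{DISP}_{w'}(\Pi')\le\mu$. Their sum is the second bound. ∎

**Lemma 2.** *Let $t=\log_2N_K$.*

*(a) If $j\ge K$, then $\log_2N_j\le\lceil\frac{j-1}{K-1}\rceil\,t$.*

*(b) Let $H_1,\dots,H_j,Y_1,\dots,Y_s$ be disjoint clusters, and call the $H_i$ hubs. If each $Y_i$ is adjacent to two different hubs, then $s\le K+(1+2j/K)t$.*

*Proof.* (a) Contract the clusters of a $j$-partition and take a spanning tree of the result. Cover its edges by $\lceil\frac{j-1}{K-1}\rceil$ sets of exactly $K-1$ edges. Deleting any one of these sets from the tree defines a $K$-partition of $G$. The $j$-partition is their common refinement, so they determine it.

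(b) Attach each $Y_i$ to either of its two hubs. Then attach the remaining nodes, one at a time, to adjacent sets. This gives $2^s$ different $j$-partitions, and (a) applies if $j\ge K$. If $j<K\le s$, first turn $K-j$ of the $Y_i$ into hubs, which gives $s-K\le t$. If $s<K$, there is nothing to prove. ∎

### 3.2 Deterministic enumeration and coding of partitions

Nothing in this subsection involves the weights.

**Theorem 1.** *The $K$-partitions of $G$ can be listed without repetition, with delay polynomial in $n$, uniformly in $K$.*

*Proof.* See the supplementary material. The case $K=2$ is classical [16]. ∎

**Theorem 2.** *There are deterministic polynomial-time algorithms $\mathrm{Enc}$ and $\mathrm{Dec}$, both given $G$ and $K$, such that every $K$-partition $\Pi$ satisfies $\mathrm{Dec}(\mathrm{Enc}(\Pi))=\Pi$ and*
$$|\mathrm{Enc}(\Pi)|=O\Big(\frac{(K+\log N_K)^2}{K}\log n\Big)\ \text{bits}.$$

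*Proof.* See the supplementary material. ∎

Neither algorithm knows $N_K$. Simply listing the cut edges would not suffice: a ladder has $N_2=O(n^2)$, yet separating its two rails cuts $n/2$ edges.

**Definition 3.2** (Guide). A *guide* is a distribution $p$ on $K$-partitions together with a function $\ell$ such that $p(\Pi)\ge e^{-\ell(\Pi)}$ for all $\Pi$. Neither may depend on $w$.

The *uniform guide* has $\ell=\ln N_K$. The next two can be sampled efficiently.

**Corollary 3.1.** *(a) Given any $D\ge\ln N_K$, a guide with $\ell=2D$ can be sampled in expected polynomial time.*

*(b) There is a guide for which sampling $p$ and computing $\ell$ take worst-case polynomial time, and*
$$\ell(\Pi)=O\Big(\min\Big\{\frac{(K+\log N_K)^2}{K}\log n,\ \ |\mathrm{cut}(\Pi)|\log n,\ \ n\log K\Big\}\Big).\tag{2}$$

*Proof.* (a) As in Levin's universal search [17], we run long computations rarely. Draw a positive integer $J$ with $\mathbb P[J\ge j]=1/j$. Return the $J$-th partition listed by Theorem 1, or the last one if the list ends earlier. Position $j<N_K$ has probability $1/(j(j+1))$ and the last position has probability $1/N_K$. All of these are at least $N_K^{-2}$. The expected number of partitions listed is $\sum_{j\le N_K}1/j\le1+n\ln K$.

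(b) Describe $\Pi$ by the shortest of $\mathrm{Enc}(\Pi)$, its list of cut edges and its list of node labels. Two extra bits say which was used. The total length $b(\Pi)$ is at most $n^2$. To sample, draw a uniform length in $\{1,\dots,n^2\}$ and a uniform string of that length, and decode it. If decoding does not yield a $K$-partition within its time bound, return a fixed one. Then $\ell(\Pi)=b(\Pi)\ln2+2\ln n$ is valid. ∎

### 3.3 Private MST-based clustering

#### 3.3.1 Releasing a separated partition

> **Algorithm 1: GapClust.** Input: $G,w,K,\epsilon$ and a guide $(p,\ell)$.
>
> 1. Compute $\Pi_w$ and $r=e^{-\ell(\Pi_w)}\big(e^{\epsilon\,\mathrm{gap}_w(\Pi_w)/(2\mu)}-1\big)$.
> 2. With probability $r/(1+r)$, return $\Pi_w$. Otherwise return a sample from $p$.

**Theorem 3.** *GapClust is $\epsilon$-private.*

*Proof.* Let $x_w(\Pi)=\frac{\epsilon}{2\mu}\max\{\mathrm{gap}_w(\Pi),0\}$. By Lemma 1, the output probabilities are proportional to
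$$W_w(\Pi)=\big(p(\Pi)-e^{-\ell(\Pi)}\big)+e^{x_w(\Pi)-\ell(\Pi)}.\tag{3}$$
Let $w\sim w'$ and $\Delta(\Pi)=x_w(\Pi)-x_{w'}(\Pi)$. The first term of (3) is nonnegative, so $\ln(W_w(\Pi)/W_{w'}(\Pi))$ lies between $0$ and $\Delta(\Pi)$.

By Lemma 1, some interval of length $\epsilon$ contains $0$ and every $\Delta(\Pi)$. Indeed, if $\Pi_w=\Pi_{w'}$, at most one value is nonzero, and it has absolute value at most $\epsilon$. Otherwise the only possible nonzero values are $x_w(\Pi_w)$ and $-x_{w'}(\Pi_{w'})$, which differ by at most $\epsilon$.

The log-ratio of the two normalizing constants lies in the same interval. Hence every log-ratio of output probabilities lies in $[-\epsilon,\epsilon]$. ∎

#### 3.3.2 Clustering arbitrary weights

> **Algorithm 2: NoisyLink.** Input: $G,w,K,\epsilon,\beta$ and a guide with $\ell\le L$.
>
> 1. Put $M=L+\ln(2/\beta)$, $\rho=1+\epsilon/M$ and $b=2\mu/\ln\rho$.
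> 2. With probability $\beta/2$, return a sample from $p$.
> 3. Otherwise put $y_e=w_e+b\ln\xi_e$, with independent standard exponential variables $\xi_e$, and return $\Pi_y$.

**Theorem 4.** *NoisyLink is $\epsilon$-private.*

*Proof.* Fix $\Pi$ and let $P_w=\mathbb P[\Pi_y=\Pi]$. Almost surely, $\Pi_y=\Pi$ if and only if $\mathrm{gap}_y(\Pi)>0$. The variable $e^{y_e/b}$ is exponential with rate $e^{-w_e/b}$. The variable $\tau_w=\exp(\mathrm{DISP}_y(\Pi)/b)$ is independent of the cut edges. Therefore
$$P_w=\mathbb E\big[e^{-\Phi_w\tau_w}\big],\qquad \Phi_w=\sum_{e\in\mathrm{cut}(\Pi)}e^{-w_e/b}.$$
For $w'\sim w$ and the same $\xi$, each of $\Phi$ and $\tau$ grows by a factor at most $e^{\mu/b}=\sqrt\rho$. Jensen's inequality gives
$$P_{w'}\ge\mathbb E\big[(e^{-\Phi_w\tau_w})^\rho\big]\ge P_w^\rho.$$
The output probability is $Q_w=(1-\frac\beta2)P_w+\frac\beta2p(\Pi)\ge e^{-M}$. By convexity again,
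$$Q_{w'}\ge(1-\tfrac\beta2)P_w^\rho+\tfrac\beta2p(\Pi)^\rho\ge Q_w^\rho\ge e^{-M(\rho-1)}Q_w=e^{-\epsilon}Q_w.\qquad∎$$

#### 3.3.3 Releasing a weighted tree

For $e=uv$, let $d_e=\min\{\deg u,\deg v\}$ and $\lambda_e=4\ln(1+d_e)$.

> **Algorithm 3: PrivTree.** Input: $G,w,\epsilon$.
>
> 1. Put $r=\frac\mu\epsilon(48\Lambda+4\xi)$, where $\xi$ is standard exponential.
> 2. Draw independent $U_e\in[-1,1]$ with density proportional to $e^{\lambda_eu}$, and put $y=w+rU$.
> 3. Return the MST $T$ of $y$ and the weights $(y_e)_{e\in T}$.

This takes linear time plus one MST computation.

**Theorem 5.** *PrivTree is $\epsilon$-private.*

*Proof.* See the supplementary material. ∎

### 3.4 Differential privacy trade-off of clustering

An algorithm *recovers* $\Pi$ from $w$ if it outputs $\Pi$ with probability at least $1-\beta$. Let $\gamma^*$ be the infimum of the $\gamma>0$ for which some $\epsilon$-private algorithm on $G$ recovers every $K$-partition $\Pi$ from every $w$ with $\mathrm{gap}_w(\Pi)\ge\gamma$.

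**Theorem 6** (Main theorem). *For every $G$, $K$ and $\epsilon>0$, the following hold.*

*(i) The optimal separation satisfies*
$$\frac{2\mu}\epsilon\ln\frac{N_K}{4\beta}-4\mu\ \le\ \gamma^*\ \le\ \frac{2\mu}\epsilon\ln\frac{N_K}\beta .$$

*(ii) Given any $D\ge\ln N_K$, an $\epsilon$-private algorithm running in expected polynomial time recovers $\Pi$ whenever $\mathrm{gap}_w(\Pi)\ge\frac{2\mu}\epsilon(2D+\ln\frac1\beta)$.*

*(iii) Without any bound on $N_K$, an $\epsilon$-private algorithm running in worst-case polynomial time recovers $\Pi$ whenever $\mathrm{gap}_w(\Pi)\ge\frac{2\mu}\epsilon(\ell(\Pi)+\ln\frac1\beta)$, where $\ell$ satisfies (2).*

For $K\le n/2$, inequality (1) gives $K=O(\log N_K)$. The first term of (2) is then $O(\log^2N_K\cdot\log n/K)$.

*Proof. Upper bounds.* Run GapClust with any guide, and suppose that $\mathrm{gap}_w(\Pi)\ge\frac{2\mu}\epsilon(\ell(\Pi)+\ln\frac1\beta)$. Then $\Pi=\Pi_w$ by Lemma 1, and
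$$1+r\ge e^{x_w(\Pi)-\ell(\Pi)}\ge1/\beta.$$
So $\Pi$ is recovered. The uniform guide and the two guides of Corollary 3.1 give the three upper bounds.

*Lower bound.* Let $\mathcal A$ be an $\epsilon$-private algorithm that succeeds at gap $\gamma$. On the constant weights $w^0\equiv\frac12$, some $K$-partition $\Pi$ is output with probability at most $1/N_K$. Let $w$ equal $\frac{1+\gamma}2$ on $\mathrm{cut}(\Pi)$ and $\frac{1-\gamma}2$ elsewhere, so that $\mathrm{gap}_w(\Pi)=\gamma$.

There is a sequence $w^0\sim w^1\sim\dots\sim w^k=w$ with $k=\lceil\gamma/(2\mu)\rceil$. Put $a_i=\mathbb P[\mathcal A(w^i)=\Pi]$, so that $a_0\le\frac12<1-\beta\le a_k$. Let $i$ be the last index with $a_i\le\frac12$. Privacy, applied to the event and to its complement, gives
$$\tfrac12<a_{i+1}\le e^{\epsilon(i+1)}/N_K,\qquad \tfrac12\le1-a_i\le e^{\epsilon(k-i)}\beta.$$
Multiplying yields $\epsilon(k+1)\ge\ln\frac{N_K}{4\beta}$. Finally, $k+1\le\gamma/(2\mu)+2$. ∎

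The hard instances have a single weight inside clusters and a single larger weight between them. Thus requiring homogeneous weights does not lower the threshold.

**Remark** (Unknown $K$). Average the guides over $K$ and add $\ln n$ to $\ell$. Sample from (3) over all these partitions, with $\epsilon/2$ in place of $\epsilon$. Each $W_w(\Pi)$ changes by a factor at most $e^{\epsilon/2}$ between neighbors, so this is $\epsilon$-private. It is efficient if the guides are, because $W_w$ differs from $p$ only on the $n-2$ single-linkage partitions. Since $e^{x_w-\ell}\le W_w\le p\,e^{x_w}$, it recovers any $\Pi$ whose gap exceeds both $0$ and all other gaps by $\frac{4\mu}\epsilon(\ell(\Pi)+\ln\frac1\beta)$.

The next result makes no assumption on the weights.

**Theorem 7.** *Let $\epsilon\le1$ and $D\ge\ln N_K$. With the guide of Corollary 3.1(a), NoisyLink runs in expected polynomial time. For every $w$, with probability at least $1-\beta$, its output $\hat\Pi$ satisfies*
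$$\mathrm{SEP}_w(\hat\Pi)\ge\max_\Pi\mathrm{SEP}_w(\Pi)-\frac{8\mu}\epsilon\Big(2D+\ln\frac2\beta\Big)\ln\frac{4m}\beta.$$
*No $\epsilon$-private algorithm guarantees an error below $\frac{2\mu}\epsilon\ln\frac{N_K}{4\beta}-4\mu$ with that probability.*

*Proof.* With probability at least $1-\beta$, step 3 is executed and every $\xi_e$ lies in $[\frac\beta{4m},\ln\frac{4m}\beta]$. All differences $y_e-w_e$ then lie in an interval of length at most $2b\ln\frac{4m}\beta$. Since $\Pi_y$ maximizes $\mathrm{SEP}_y$, this length bounds the error. Moreover $\epsilon/M\le1$, so $b\le4\mu M/\epsilon$.

On the two-valued instances in the proof of Theorem 6, an error smaller than $\gamma$ forces the output $\Pi$. The same lower bound therefore applies. ∎

The last theorem lets each cluster have its own scale, as in [1].

**Theorem 8.** *Let $\Gamma=\frac\mu\epsilon(96\Lambda+8\ln\frac1\beta)$. With probability at least $1-\beta$, the output of PrivTree has both of the following properties:*

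- *every cluster $C\neq V$ with $\mathrm{SEP}_w(C)-\mathrm{DISP}_w(C)>\Gamma$ induces a subtree of $T$;*
- *for every $K$, any $K$-partition with gap greater than $\Gamma$ is obtained by deleting the $K-1$ heaviest edges of $T$.*

*For $\epsilon\le1$ and every graph with sufficiently many nodes, any $\epsilon$-private algorithm guaranteeing the second property needs $\Gamma=\Omega(\frac\mu\epsilon(\Lambda+\ln\frac1\beta))$.*

*Proof.* With probability $1-\beta$ we have $\|y-w\|_\infty\le r\le\Gamma/2$. A cluster as in the statement then has $\mathrm{SEP}_y(C)>\mathrm{DISP}_y(C)$. Kruskal's algorithm on $y$ connects it before examining any edge that leaves it. The second property follows from Lemma 1 applied to $y$.

For the lower bound, by Theorem 6(i) it suffices to show that $F=\max_K\ln N_K$ is $\Omega(\Lambda)$. By (1), $F=\Omega(n)$. Take a maximum cut of $G$, and let $A$ be a side that carries at least half of the sum $\Lambda$. Each $v\in A$ has at least $\lceil\deg v/2\rceil\ge(1+\deg v)/3$ neighbors outside $A$. The ways of attaching each $v\in A$ to one such neighbor give distinct $(n-|A|)$-partitions. Hence $F\ge\Lambda/2-n\ln3$, and $\Lambda=O(F)$. ∎

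Theorem 8 implies Theorem 13 of [1], up to a constant factor in the separation. To see this, let $h_i$ and $l_i$ be the largest and smallest weights inside their cluster $C_i$. The failure probability proved in their supplement is
$$\sum_i(|C_i|-1)\,m\,\exp\Big(-\frac{\epsilon\,(h_i^2/l_i-l_i)}{2\Delta u\,(n-1)}\Big),$$
where the sensitivity $\Delta u$ is of order $\mu$. Strong homogeneity gives $\mathrm{SEP}_w(C_i)>h_i^2/l_i$, so
$$h_i^2/l_i-l_i\le2(h_i^2/l_i-h_i)\le2\big(\mathrm{SEP}_w(C_i)-\mathrm{DISP}_w(C_i)\big).$$
Their bound is thus at most $\beta$ only when every cluster is separated by $\Omega(\mu n\ln(m/\beta)/\epsilon)$, whereas $\Lambda\le n\ln n$.

## 4 Examples

The table gives separations in units of $\mu/\epsilon$, for $\epsilon\le1$, constant $\beta$, large $n$ and $K\le n/2$. The guarantee of [1] needs order $n\log n$ in every row.

| Topology | Optimal separation | Theorem 6(iii) |
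|---|---|---|
| Tree | $\Theta(K\log(n/K))$ | $O(K\log n)$ |
| Outerplanar graph | $O(K\log n)$ | $O(K\log^3n)$ |
| Square grid, $K=2$ | $\Theta(n)$ | $O(n)$, and $O(\sqrt n\log n)$ for cuts with $O(\sqrt n)$ edges |
| Complete graph | $\Theta(n\log K)$ | $O(n\log K)$ |

For trees, (1) is an equality. An outerplanar graph can be drawn with its nodes on a circle and noncrossing chords, so the two clusters of a 2-partition are arcs. Hence $N_2\le\binom n2$, and Lemma 2(a) bounds $N_K$.

In the grid, take as hubs two interleaved combs whose teeth are alternate odd rows. The inner nodes of the even rows touch both, so Lemma 2(b) gives $\log N_2=\Omega(n)$. In the complete graph, $K^{n-K}\le N_K\le K^n$. For two clusters, its threshold is $(2\ln2+o(1))\mu n/\epsilon$.

## 5 Conclusion

Under pure weight-differential privacy, the separation needed to recover $K$ clusters is determined by the number of connected $K$-partitions of the public graph. Two computational questions remain open. Our factor-two algorithm needs a bound on that number and is polynomial only in expectation, and we do not know whether the quadratic loss in Theorem 6(iii) can be avoided without these concessions. We also do not know whether an efficient algorithm can remove the factor $\ln(m/\beta)$ from Theorem 7.

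# SUPPLEMENTARY MATERIAL

## 6 Proofs regarding enumeration and coding

### 6.1 Proof of Theorem 1

Order the nodes and build the clusters one at a time. A *state* $(U,k,S,Z)$ asks for a partition of $G[U]$ into $k$ clusters, one of which contains the connected set $S$ and avoids $Z$. The state is *live* if such a partition exists. The initial state is $(V,K,\{\min V\},\emptyset)$.

If $S$ has a neighbor in $U\setminus(S\cup Z)$, take the smallest one and branch on adding it to $S$ or to $Z$. Otherwise $S$ is a finished cluster. In that case, output the partition if $k=1$, and move to $(U\setminus S,\,k-1,\,\{\min(U\setminus S)\},\,\emptyset)$ if $k>1$.

The live states form a tree of depth $O(n^2)$ whose leaves correspond bijectively to the $K$-partitions. Depth-first search has polynomial delay, provided that liveness can be tested in polynomial time.

Call a component of $G[U\setminus S]$ *forced* if it meets $Z$ or has no neighbor in $S$. Let $f$ be the number of forced components. We claim that the state is live if and only if
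$$f\le k-1\le|U\setminus S|.$$

Suppose that the state is live. Each forced component contains a node outside the cluster of $S$. Each of the other $k-1$ clusters is nonempty and lies in a single component. Both inequalities follow.

Conversely, suppose that they hold. If there are more than $k-1$ components, add unforced ones to $S$ until $k-1$ remain. Otherwise keep $S$ as a cluster, and delete edges from a spanning forest of $G[U\setminus S]$ until it has $k-1$ trees. ∎

### 6.2 Proof of Theorem 2

We use two published results.

- **Piercing** [18]. Consider a finite family of sets, each a union of two closed intervals of the line. If it has no $k+1$ pairwise disjoint members, then some set of at most $8k$ points meets every member.
- **Two paths** [19]. Given two pairs of nodes in an undirected graph, one can find node-disjoint paths joining the respective pairs, or decide that none exist, in polynomial time.

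The plan is to show that, outside a small node set, the boundary of a partition consists of pairs of paths that the decoder can reconstruct. This picture is suggested by Ding's description of graphs without large $K_{2,s}$ minors [20], although we do not use his theorem. Step 1 is a leaf-counting argument in the style of [21].

Fix $\Pi$ and let $t=\log_2N_K$. Let $B$ be the set of ends of cut edges. It meets every cluster of $\Pi$. Call the components of $G-B$ *pockets*. A pocket and all its neighbors lie in one cluster of $\Pi$.

Define a graph $H$ on $B$ by joining two nodes of the same cluster if they are adjacent in $G$ or adjacent to a common pocket. The components of $H$ are the $K$ sets $C\cap B$ with $C\in\Pi$. Random choices below occur only in the analysis.

**Step 1: the boundary consists of few paths.** Take a spanning tree in each component of $H$, and let $T$ be the resulting forest. Exchange one edge of $T$ for another edge of $H$ as long as this yields such a forest with more leaves. There are at most $n$ exchanges.

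We first bound the number of leaves. Root each tree, and fix for each leaf a neighbor across a cut edge. Color the clusters red or blue independently and uniformly. Call a non-root leaf *good* if it is red and its fixed neighbor is blue. Some coloring makes at least a quarter of the non-root leaves good.

Take every blue cluster as a hub. In each red cluster, take as a hub the nodes of its tree other than the good leaves, together with their adjacent pockets. These $K$ hubs are connected and disjoint, and every good leaf is adjacent to two of them. By Lemma 2(b), $T$ has $O(K+t)$ leaves.

Let $X_0$ be the set of nodes within distance two, in $T$, of a node whose $T$-degree is not $2$. In a forest, the degrees that are at least $3$ sum to at most three times the number of leaves. Hence $|X_0|=O(K+t)$. Every tree of $T$ meets $X_0$.

*Claim. If $v\in B\setminus X_0$, its only neighbors in $H$ are its two neighbors in $T$, and these are not adjacent in $H$.*

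Suppose that $vu$ is an edge of $H$ outside $T$. Let $v,v_1,v_2,\dots$ be the path in $T$ from $v$ to $u$. Replace $v_1v_2$ by $vu$. If $v_2=u$, then $v_1$ becomes a leaf and no leaf is lost. Otherwise $v_1$ and $v_2$ become leaves, and only $u$ can cease to be one. Next, if the two $T$-neighbors $a,b$ of $v$ are adjacent in $H$, replace $vb$ by $ab$. Then $v$ becomes a leaf and no leaf is lost. Each case contradicts the choice of $T$, which proves the claim.

The neighbors of a pocket form a clique of $H$. The claim therefore gives:

> (P) A pocket adjacent to some $v\notin X_0$ has at most one other neighbor, and that neighbor is adjacent to $v$ in $T$.

For $S\subseteq B$, let $S^\circ$ be $S$ together with the pockets all of whose neighbors lie in $S$. Disjoint sets $S$ give disjoint sets $S^\circ$. By (P), $S^\circ$ is connected in $G$ whenever $S$ is a path of $T-X_0$.

If $X_0\subseteq X\subseteq B$, the components of $T-X$ are paths. There are at most $|X|$ of them, since replacing each by an edge leaves a forest on $X$.

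**Step 2: removing alternative routings.** Let $I,J$ be paths of $T-X_0$ in different clusters. Let $G(I,J)$ consist of these two paths and the cut edges between them. Call $(I,J)$ *flexible* if $G(I,J)$ contains a pair of node-disjoint paths $(I',J')\ne(I,J)$, where $I'$ has the ends of $I$ and $J'$ has the ends of $J$. In that case $I'$ uses a node of $J$, or $J'$ uses a node of $I$.

We show that there are at most $t$ pairwise node-disjoint flexible pairs. Given $\nu$ such pairs, fix an alternative for each, and substitute the alternatives in $T$ for any subset of the pairs. The inner nodes of the replaced paths have $T$-degree $2$. So we obtain $K$ disjoint trees, each of which keeps its nodes in $X_0$.

If $S$ is the node set of one of these trees, then $S^\circ$ is connected in $G$. Indeed, consider an edge of the tree that arises from a pocket. By (P), the neighbors of that pocket are just the two ends of the edge, or they all lie in $X_0$ and in one cluster of $\Pi$. In both cases they all lie in $S$.

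Extend the $K$ sets $S^\circ$ to a $K$-partition. Each pair has a node that changes trees exactly when the pair is substituted. Different subsets thus give different partitions, and $2^\nu\le N_K$.

All flexible pairs can be listed in polynomial time. There are $O(n^4)$ candidates. A candidate is flexible exactly when its two-paths problem in $G(I,J)$ remains solvable after deleting some edge of $I\cup J$.

Lay the components of $T-X_0$ one after another on consecutive integer points of a line. Each flexible pair becomes a union of two intervals. By the piercing theorem, at most $8t$ points meet all of them, and these points can be taken to be nodes. Linear programming therefore finds nonnegative masses on the nodes, of total at most $8t$, that give each flexible pair mass at least $1$.

Scan the line, and select a node whenever the mass accumulated since the last selection reaches $\frac12$. This selects at most $16t$ nodes and meets every interval of mass at least $\frac12$. It therefore meets every flexible pair.

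Add the selected nodes to $X_0$ to obtain $X_1$. Call the components of $T-X_1$ *chains*, and orient each one. There are $q\le|X_1|=O(K+t)$ chains, and no two subpaths of chains form a flexible pair.

**Step 3: chains rarely change partners.** For a node $v$ on a chain, let $R(v)$ be the set of chains joined to $v$ by a cut edge. Call $v$ *active* if $R(v)\ne\emptyset$. Let $v^-$ be the closest earlier active node on the same chain, if there is one. *Mark* an active node $v$ if $|R(v)|\ge2$, or if $v^-$ exists and $R(v^-)\ne R(v)$. Let $A$ be the number of marked nodes.

For marked $v$, let $Y_v=\{v\}$ if $|R(v)|\ge2$. Otherwise let $Y_v$ be the subpath from $v^-$ to $v$. In both cases $Y_v$ has cut edges to two different chains other than its own, and we fix two such chains. Keep the first, third, fifth, … marked nodes of each chain. At least $A/2$ are kept, and their paths $Y_v$ are disjoint.

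Choose each chain independently with probability $\frac12$. A kept node *survives* if its own chain is not chosen and its two fixed chains are. This has probability $\frac18$, so some choice leaves at least $A/16$ survivors. Apply Lemma 2(b) to the hubs $P^\circ$, for the chosen chains $P$, and to the sets $Y_v^\circ$ of the survivors. It gives
$$A/16\le K+(1+2q/K)t.$$
Add the marked nodes to $X_1$ to obtain $X_2$. Then $|X_2|=O((K+t)^2/K)$.

Call the components of $T-X_2$ *segments*. All active nodes of a segment have the same one-element set $R(v)$. A segment of a chain $P$ has *type* $\{P,Q\}$ if a cut edge joins it to a segment of the chain $Q$. Thus a segment has at most one type, and segments joined by a cut edge have the same type.

By the claim, different segments are joined neither by a non-cut edge nor through a pocket. Consequently:

- the component of $G-X_2$ containing a segment without a type contains no other segment, and lies in one cluster;
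- the component containing a segment of type $\{P,Q\}$ contains only segments of that type.

**Step 4: the code.** The encoder lists the nodes of $X_2$ with their cluster labels. It then lists the segments in order along the chains. For each segment it records the first node, the last node, the cluster label, the index of its chain, and its type if it has one. This takes $O(|X_2|\log n)$ bits, and every construction above takes polynomial time.

The decoder first labels $X_2$ and the components of $G-X_2$ that contain segments without a type.

It then treats each type $\{P,Q\}$ in turn. Let $W$ be the union of the components of $G-X_2$ containing segments of this type. Add to $G[W]$ a *virtual edge* from the last node of each such segment of $P$ to the first node of the next such segment of $P$. Do the same for $Q$.

Let $I\subseteq P$ and $J\subseteq Q$ be the shortest subpaths containing all these segments. The decoder knows their ends. In the augmented graph, it finds two node-disjoint paths, one joining the ends of $I$ and one joining the ends of $J$. It gives the first path the label of $P$ and the second the label of $Q$. Such paths exist: follow the segments, through pockets where necessary, and the virtual edges.

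We check that any solution produces correct labels. Delete the pocket nodes from its two paths. By the claim, each remaining step is an edge of a segment, a cut edge between $I$ and $J$, or a virtual edge. Replace each virtual edge by the subpath of $I$ or $J$ that it skips. The interiors of these subpaths are pairwise disjoint and lie outside $W$. We obtain node-disjoint paths in $G(I,J)$ with the ends of $I$ and of $J$.

Since $(I,J)$ is not flexible, these paths are $I$ and $J$. So the nodes of $B$ on the decoder's first path are exactly those of $P\cap W$. Its other nodes lie in pockets adjacent to $P$, and hence in the cluster of $P$. The same holds for the second path and $Q$.

At this point every node of $B$ has a label, and all assigned labels are correct. An unlabeled node is incident to no cut edge, so it belongs to the cluster of each of its neighbors. The decoder repeatedly gives an unlabeled node the label of a labeled neighbor. As $G$ is connected, this reconstructs $\Pi$. ∎

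## 7 Proof regarding the privacy of PrivTree

### 7.1 Proof of Theorem 5

Let $f_e$ be the density of $U_e$, and let $S_e(u)=\mathbb P[U_e>u]$. Fix an output $(T,(z_e)_{e\in T})$. For $e\notin T$, let $z_e$ be the largest value of $z$ on the path of $T$ between the ends of $e$. Up to ties, $T$ is the MST exactly when $y_e>z_e$ for all $e\notin T$. Given $r$, the density of the output is therefore
$$g_{w,r}=\prod_{e\in T}\frac1r f_e\Big(\frac{z_e-w_e}r\Big)\prod_{e\notin T}S_e\Big(\frac{z_e-w_e}r\Big).$$

Let $w'\sim w$ and $r\ge r_0=48\mu\Lambda/\epsilon$, and assume that $g_{w,r}>0$. We compare $g_{w',r+2\mu}$ with $g_{w,r}$ factor by factor. The argument $u=(z_e-w_e)/r$ is replaced by
$$u'=\frac{ru+\theta}{r+2\mu}=u+\frac{\theta-2\mu u}{r+2\mu},\qquad\text{where }|\theta|\le\mu.$$

*Edges of $T$.* Here $|u|\le1$, so $|u'|\le1$ and $|u'-u|\le3\mu/r$. The logarithm of the factor decreases by at most $(2+3\lambda_e)\mu/r$.

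*Other edges.* If $u\ge\frac12$, then $u'\le u$ and the factor does not decrease. Otherwise put $\bar u=\max\{u,-1\}$. Then $S_e(u)=S_e(\bar u)$ and $u'\le\min\{\frac12,\bar u+3\mu/r\}$. For $s\in[-1,\frac12]$, the inequality $e^a-1\ge ae^{a/2}$, valid for $a\ge0$, gives
$$-\frac{d}{ds}\ln S_e(s)=\frac{\lambda_e}{e^{\lambda_e(1-s)}-1}\le\frac{\lambda_e}{e^{\lambda_e/2}-1}\le2e^{-\lambda_e/4}\le\frac2{d_e}.$$
The logarithm of the factor thus decreases by at most $6\mu/(rd_e)$.

Root $T$ and charge each edge to its lower end. This shows that $\sum_{e\in T}\lambda_e\le4\Lambda$. Moreover,
$$\sum_{e\in E}\frac1{d_e}\le\sum_{uv\in E}\Big(\frac1{\deg u}+\frac1{\deg v}\Big)=n.$$
The total decrease is at most $(12\Lambda+8n)\mu/r\le24\Lambda\mu/r\le\epsilon/2$.

The density $\pi$ of $r$ satisfies $\pi(r+2\mu)=e^{-\epsilon/2}\pi(r)$ for $r\ge r_0$. Hence
$$\int_{r_0}^\infty\pi(r)\,g_{w',r}\,dr\ \ge\ \int_{r_0}^\infty\pi(r+2\mu)\,g_{w',r+2\mu}\,dr\ \ge\ e^{-\epsilon}\int_{r_0}^\infty\pi(r)\,g_{w,r}\,dr.$$
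This holds for every output and every pair $w\sim w'$, so PrivTree is $\epsilon$-private. ∎
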